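\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{\bf Sharp Learning Rates for Multi-task Spectral Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-task learning, all spectral algorithms of sufficient qualification attain the minimax learning rate. For multi-task learning this is known when the operator-valued kernel has bounded trace or is a scalar kernel times a fixed operator. We settle the case of general bounded kernels, where the answer depends on the smoothness of the filter. For regularity $r\ge\frac12$ and capacity exponent $\gamma$, filters that are H\"older continuous of order at least $1/(4r+2\gamma-1)$ attain the minimax rate uniformly in the number of tasks, which may be infinite. Gradient descent is an example. The threshold is sharp, and we find the exact worst-case rate below it. Principal component regression with a preset threshold is never minimax. If $2r+\gamma<\frac32$, it is not minimax even when an oracle chooses the threshold.
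\end{abstract}

\section{Introduction}

A spectral algorithm learns a function from sample data by applying a filter to the empirical covariance operator of a reproducing kernel. Regularization networks, gradient descent and principal component regression (spectral cut-off) all have this form. The basic measure of their performance is the learning rate, the speed at which the mean squared prediction error decays with the sample size $n$.

For a single task, the rate hardly depends on the filter. Suppose that the target has regularity $r\ge\frac12$ and that the effective dimension is $O(\lambda^{-\gamma})$. Then every filter of sufficient qualification, continuous or not, attains the minimax rate $n^{-2r/(2r+\gamma)}$ (see \cite{BPR,BM,CDV,LRRC} and the references therein).

Multi-task learning uses operator-valued kernels \cite{MP}, and the theory has been carried over in two situations. In the first, $K(x,x)$ has bounded trace \cite{BRBV,CDV,NM}. The trace typically grows with the number of tasks, and several authors have pointed out how restrictive this condition is; see the account in \cite{LMMG}. In the second, $K$ is a scalar kernel times a fixed operator. There all the usual filters, including the cut-off, keep their rates for infinitely many tasks \cite{LMMG,MSMGL}. Both analyses rest on the concentration of an empirical covariance operator in norm, which can fail for a general bounded kernel. For such kernels, Park and Muandet \cite{PM} proved consistency and a slow rate for regularization networks. Yang and Shi \cite{YS} obtained the rate $n^{-2r/(2r+1)}$ for one-pass stochastic gradient descent, and faster rates under a trace condition. To our knowledge it has remained open whether spectral algorithms attain the minimax rate for general bounded kernels.

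We answer this question. Our starting point is the analysis of multi-task regularization networks by Gui and Zhang \cite{GZ}, who track the effect of the number of tasks. Following Smale and Zhou \cite{SZ}, they apply the sampling operator to one data-free function, control the resulting average of random vectors, and bound the resolvent deterministically. No operator has to concentrate. We extend this step from resolvents to H\"older continuous filters. For this we combine it with exchangeability, used for ridge regression in \cite{MR}, and with a dyadic decomposition from the theory of operator H\"older functions \cite{AP}. Leave-one-out arguments and Schur multipliers were combined for scalar linear regression in \cite{KFBLW}.

The outcome is that H\"older continuity of order $1/(4r+2\gamma-1)$ guarantees the minimax rate and no smaller order does. Thus gradient descent is unaffected by the number of tasks, whereas principal component regression can lose a power of $n$, however it is tuned. This contrasts with scalar Gaussian regression, where tuned principal component regression dominates all monotone filters \cite{KFBLW}.

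Section 2 describes the algorithms and the assumptions. Section 3 compares functions of two random operators on a single vector, and Section 4 constructs the kernels needed for lower bounds. Section 5 derives the matching estimates, which are collected in Theorem \ref{final}.

\section{Spectral Algorithms with Operator-valued Kernels}

Let $X$ be a measurable space and $Y$ a real separable Hilbert space. Its dimension $m\le\infty$ is the number of tasks. The sample $\bz=\{(x_i,y_i):1\le i\le n\}$ is drawn i.i.d.\ from a probability measure $\rho$ on $X\times Y$ with $\bE\|y\|^2<\infty$. We write $\rho_X$ for the marginal, $f_\rho(x)=\bE(y|x)$ and $\|f\|_\rho^2=\int\|f(x)\|^2d\rho_X$.

Let $\cH_K$ be a separable reproducing kernel Hilbert space (RKHS) of measurable functions from $X$ to $Y$. With $S_xf:=f(x)$, its kernel is $K(x,x')=S_xS_{x'}^*$. Our only condition on $K$ is the operator norm bound $\|K(x,x)\|\le1$, that is, $\|S_x\|\le1$. Set
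$$
Tf:=\int_XS_x^*S_xf\,d\rho_X(x),\qquad T_\bx:=\frac1n\sum_{i=1}^nS_{x_i}^*S_{x_i}.
$$
These are positive contractions, not necessarily compact, and $\|f\|_\rho=\|T^{1/2}f\|_K$. A family of bounded Borel functions $g_\lambda$ on $[0,1]$, called a filter, defines the {\bf spectral algorithm}
\begin{equation}\label{alg}
f_{\bz,\lambda}:=g_\lambda(T_\bx)\,\frac1n\sum_{i=1}^nS_{x_i}^*y_i .
\end{equation}
The filter may depend on an auxiliary random variable $\omega$ independent of the data. For a deterministic filter, the symbol $\bE_\omega$ below can be ignored. Throughout,
$$
h_\lambda(t):=1-tg_\lambda(t),\qquad u(t):=\frac{\lambda}{t+\lambda}.
$$

\begin{defn}
Let $r\ge\frac12$ and $0\le\alpha<1$. A filter has {\bf type $(r,\alpha)$} if there is a constant $\Lambda$, independent of $\lambda$, such that both $\psi_0:=\lambda g_\lambda/u$ and $\psi_1:=h_\lambda/u^r$ satisfy
\begin{equation}\label{holder}
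|\psi(t)|\le\Lambda,\qquad \bigl(\bE_\omega|\psi(t)-\psi(t')|^2\bigr)^{1/2}\le\Lambda\Bigl(\frac{|t-t'|}{\lambda}\Bigr)^\alpha,\quad t\ne t'.
\end{equation}
\end{defn}

Type $(r,0)$ is the classical definition of a filter of qualification $r$. We extend $\psi_0,\psi_1$ to $\bR$ by their values at $0$ and $1$, which preserves (\ref{holder}). The main examples are as follows.
\begin{enumerate}
\item {\bf Iterated Tikhonov regularization} of order $\ell\ge r$ has $\psi_0=\sum_{j<\ell}u^j$ and $\psi_1=u^{\ell-r}$. These are bounded with derivatives $O(1/\lambda)$, so the filter has type $(r,\alpha)$ for all $\alpha<1$. The regularization network is the case $\ell=1$.
\item {\bf Gradient descent} with $k=1/\lambda$ unit steps has $g_\lambda(t)=\sum_{j<k}(1-t)^j$. Here $\psi_0=1-(1-t)^k+g_\lambda/k$ and $\psi_1=(1+kt)^r(1-t)^k$. Since $(1-t)^{k-1}\le e^{1-kt}$, both are bounded with derivatives $O(k)$. The filter has every type.
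\item The {\bf Riesz filter} of order $\alpha$ is given by $h_\lambda(t)=(1-t/\lambda)^\alpha$ for $t<\lambda$ and $h_\lambda(t)=0$ for $t\ge\lambda$, with $g_\lambda$ continuous at $0$. It has type $(r,\alpha)$ for all $r$. The case $\alpha=0$ is the {\bf cut-off} with threshold $\lambda$.
\item The {\bf randomized cut-off} uses the threshold $\omega\lambda$, with $\omega$ uniform on $[1,2]$. This threshold separates $t$ from $t'$ with probability at most $|t-t'|/\lambda$, so the filter has type $(r,\frac12)$ for all $r$.
\end{enumerate}

Regularity is measured by the usual source condition
\begin{equation}\label{source}
f_\rho=T^{r-1/2}v_\rho,\qquad \|v_\rho\|_K\le R,
\end{equation}
and capacity by
$$
\cN(\lambda):=\bE\bigl\|(T+\lambda)^{-1/2}S_x^*(y-f_\rho(x))\bigr\|_K^2 .
$$
Suppose that $\bE(\|y-f_\rho(x)\|^2|x)\le\sigma^2$. Then $\cN(\lambda)\le\sigma^2\,{\rm tr}\,(T(T+\lambda)^{-1})$. If $K$ is a scalar kernel times the identity, then $\cN(\lambda)$ is at most $\sigma^2$ times the effective dimension of the scalar kernel. Hence $\cN$ covers the capacity conditions of both \cite{CDV} and \cite{MSMGL}. In all cases $\cN(\lambda)\le\sigma^2/\lambda$.

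\begin{defn}
For $r\ge\frac12$ and $0<\gamma\le1$, the class $\cP(r,\gamma)$ consists of all problems $(X,Y,K,\rho)$ as above such that $\|y\|\le1$ almost surely, (\ref{source}) holds with $R=1$, and $\cN(\lambda)\le\lambda^{-\gamma}$ for all $\lambda>0$. The {\bf worst-case risk} of an algorithm $f_\bz$ is the supremum of $\bE\|f_\bz-f_\rho\|_\rho^2$ over this class.
\end{defn}

The capacity condition is automatic when $\gamma=1$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $r,\gamma,\alpha,\Lambda$.

\section{Comparing Functions of Random Operators on One Vector}

For a random vector $w$ in $\cH_K$, or in its complexification, put $\tn{w}:=(\bE\|w\|_K^2)^{1/2}$.

\begin{defn}
Let $U,V$ be uniformly bounded random positive operators on $\cH_K$, and let $\tn w<\infty$. We say that $U$ is {\bf $\vartheta$-close to $V$ at $w$} if, for every bounded complex Borel function $\varphi$,
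$$
\tn{(U-V)\varphi(V)w}\le\vartheta\,\tn{V^{1/2}\varphi(V)w}.
$$
\end{defn}

Closeness at $w$ implies closeness at each $\varphi(V)w$. We need two instances, the first of which is the vector estimate underlying \cite{GZ,SZ}. Let $x_0$ be a further independent input, and set
$$
T_+:=T_\bx+\frac1nS_{x_0}^*S_{x_0}.
$$

\begin{lemma}\label{close}
The operator $T_\bx$ is $n^{-1/2}$-close to $T$ at every deterministic vector. If $v$ is a square-integrable function of $(x_1,y_1)$, then for all bounded Borel $\varphi$,
\begin{equation}\label{exch}
\bE\|S_{x_0}\varphi(T_+)v\|^2\le\tn{T_+^{1/2}\varphi(T_+)v}^2 .
\end{equation}
In particular, $T_\bx$ is $n^{-1}$-close to $T_+$ at $v$.
\end{lemma}
\begin{proof}
For deterministic $f$, the vector $T_\bx f$ is an average of i.i.d.\ vectors with mean $Tf$. Hence
\begin{equation}\label{vector}
\tn{(T_\bx-T)f}^2\le\frac1n\bE\|S_x^*S_xf\|_K^2\le\frac1n\|T^{1/2}f\|_K^2 .
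\end{equation}
Next, $f=\varphi(T_+)v$ is symmetric in the $n$ inputs $x_0,x_2,\dots,x_n$. Therefore
$$
\bE\|S_{x_0}f\|^2=\frac1n\sum_{i\ne1}\bE\|S_{x_i}f\|^2\le\bE\langle T_+f,f\rangle_K .
$$
Finally, $\|(T_+-T_\bx)f\|_K\le\|S_{x_0}f\|/n$.
\end{proof}

\begin{lemma}\label{powers}
If $U$ is $\vartheta$-close to $V$ at $w$, then for all $\nu\ge0$,
\begin{align}
\tn{(u(U)-u(V))w}&\le\vartheta\lambda^{-1/2}\,\tn{u(V)^{1/2}w},\label{res}\\
\tn{(u(U)^\nu-u(V)^\nu)w}&\le\vartheta\sqrt{\nu/\lambda}\;\tn w.\label{pow}
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from $u(U)-u(V)=-\lambda^{-1}u(U)(U-V)u(V)$ and $tu(t)\le\lambda$. For the second, use
$$
e^{-sU}-e^{-sV}=-\int_0^se^{-(s-a)U}(U-V)e^{-aV}da,\qquad \sup_{t\ge0}\sqrt t\,e^{-at}\le\frac1{2\sqrt a},
$$
to get $\tn{(e^{-sU}-e^{-sV})w}\le\vartheta\sqrt s\,\tn w$. For $\nu>0$, $u(t)^\nu$ is the average of $e^{-st}$ over a Gamma distribution in $s$ with mean $\nu/\lambda$. Jensen's inequality gives (\ref{pow}).
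\end{proof}

The next estimate is a one-vector, mean-square analogue of the theorem of Aleksandrov and Peller \cite{AP} that H\"older functions are operator H\"older.

\begin{theorem}\label{perturb}
Let $U$ be $\vartheta$-close to $V$ at $w$. Let $\psi:\bR\to\bR$ satisfy (\ref{holder}), with $\omega$ independent of $(U,V,w)$. Then for every $b>0$,
$$
\tn{(\psi(U)-\psi(V))w}\le C\Bigl(\frac b\lambda\Bigr)^\alpha\Bigl(\tn w+\frac\vartheta b\,\tn{V^{1/2}w}\Bigr).
$$
\end{theorem}
\begin{proof}
For a bounded real function $\chi$ depending on $\omega$, put $[\chi]:=\sup_t(\bE_\omega\chi(t)^2)^{1/2}$ and $\Delta(\chi):=(\chi(U)-\chi(V))w$. The spectral theorem gives $\tn{\Delta(\chi)}\le2[\chi]\,\tn w$. Let
$$
P_b\chi(s):=\frac1\pi\int_\bR\chi(t)\,{\rm Im}\,\frac1{s-t-ib}\,dt
$$
be the Poisson integral. We claim that
\begin{equation}\label{poisson}
\tn{\Delta(P_b\chi)}\le[\chi]\,\frac\vartheta b\,\tn{V^{1/2}w}.
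\end{equation}
By the resolvent identity, $\Delta(P_b\chi)$ is the imaginary part of
$$
Z:=-\frac1\pi\int_\bR\chi(t)(U-t-ib)^{-1}G_t\,dt,\qquad G_t:=(U-V)(V-t-ib)^{-1}w .
$$
Fix $(U,V,w)$ and represent $U$ as a multiplication operator on an $L^2$ space. At each point of the underlying measure space, apply the Cauchy--Schwarz inequality in $t$ and then take $\bE_\omega$. Since $G_t$ does not depend on $\omega$ and $\int|s-t-ib|^{-2}dt=\pi/b$, this gives
$$
\bE_\omega\|Z\|_K^2\le\frac{[\chi]^2}{\pi b}\int_\bR\|G_t\|_K^2\,dt .
$$
Closeness and the same integral give $\int\tn{G_t}^2dt\le(\pi/b)\vartheta^2\tn{V^{1/2}w}^2$. This proves (\ref{poisson}).

Now let $\chi_b:=\psi-P_b\psi$. Since $\alpha<1$, Minkowski's inequality gives $[\chi_b]\le C(b/\lambda)^\alpha$. As $P_bP_b=P_{2b}$,
$$
\psi=\chi_b+\sum_{j=0}^{J-1}P_{2^jb}\,\chi_{2^jb}+P_{2^Jb}\psi .
$$
Apply the spectral bound to the first term and (\ref{poisson}) to the others. The contribution of the last term tends to $0$ as $J\to\infty$, and $\sum_j2^{j(\alpha-1)}$ converges.
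\end{proof}

\section{Constructing Matrix-valued Kernels that Memorize the Sample}

We now construct kernels for which a sharp change of the filter produces a function with small empirical norm and large norm $\|\cdot\|_\rho$. The coordinates are indexed by subsets of the input space, a device reminiscent of learning graphs in quantum query complexity \cite{Belovs}.

Fix $n\ge256$, $L:=\lfloor n/2\rfloor$ and $N:=2n^2$. Let $X=\{0,1,\dots,N\}$. The point $0$ has mass $1/(4n)$, and the other points have equal masses. Let $\Omega$ be the event that $x_1,\dots,x_n$ are distinct and nonzero. Its probability is at least $1-\frac14-\frac{n^2}{2N}=\frac12$.

\begin{defn}
A {\bf block} consists of a Euclidean space $H$, a unit vector $v\in H$, a number $\tau\in[0,\frac14]$, and linear maps $A_x$, $x\in X$, from $H$ to another Euclidean space, with $\|A_x\|^2\le\frac12$ and $A_0^*A_0=\frac14$.
\end{defn}

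We identify $f\in H$ with the function $x\mapsto(\sqrt\tau f,A_xf)$. This makes $H$ the RKHS of a matrix-valued kernel with $\|K(x,x)\|\le1$ and
\begin{equation}\label{blockT}
T_\bx=\tau+\frac1n\sum_{i=1}^nA_{x_i}^*A_{x_i},\qquad T\ge\tau+\frac1{16n}.
\end{equation}
In the following block the sample sees a prescribed bidiagonal matrix, while a new input sees only its diagonal.

\begin{lemma}\label{transfer}
Define $D:(\bR^2)^{L+1}\to(\bR^3)^{L+1}$ by $(D\xi)_k=a_k\xi_k+b_k\xi_{k+1}$, $0\le k\le L$, where
\begin{equation}\label{ab}
\|a_k\|\le\frac14,\qquad\|b_k\|\le\frac14\sqrt{\frac{k+1}n},\qquad b_L=0 .
\end{equation}
Let $e\in(\bR^2)^{L+1}$ equal $(1,0)$ at $k=0$ and vanish elsewhere. For each $\tau\in[0,\frac14]$ there is a block with at most $5(2n)^n$ tasks and the following property. For every sample in $\Omega$, some isometry $\iota:(\bR^2)^{L+1}\to H$ satisfies
$$
\iota e=v,\qquad T_\bx\iota=\iota(\tau+D^*D),\qquad\|\iota\xi\|_\rho^2\ge\frac12\sum_k\|a_k\xi_k\|^2 .
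$$
\end{lemma}
\begin{proof}
Let $\cal I$ be the family of subsets of $\{1,\dots,N\}$ of size at most $L$, so $|{\cal I}|\le(N+1)^L\le(2n)^n$. Take $H=\ell^2({\cal I},\bR^2)$, and let $v$ equal $(1,0)$ at the empty set and vanish elsewhere. Let $A_0$ be half the inclusion of $H$ in $\ell^2({\cal I},\bR^3)$. For $x\ge1$ and $|I|=k$, set $(A_xf)(I)=0$ if $x\in I$, and otherwise
$$
(A_xf)(I):=\sqrt{\frac n{n-k}}\,a_kf(I)+\sqrt{\frac n{k+1}}\,b_kf(I\cup\{x\}).
$$
By (\ref{ab}), $\|A_x\|\le(\sqrt2+1)/4<1/\sqrt2$.

Let $\cS=\{x_1,\dots,x_n\}$. Put $(\iota\xi)(I):=\binom nk^{-1/2}\xi_k$ if $I\subseteq\cS$ and $|I|=k$, and $(\iota\xi)(I):=0$ if $I\not\subseteq\cS$. This is an isometry onto the functions that are supported on subsets of $\cS$ and invariant under permutations of $\cS$. The operator $T_\bx$ preserves the support condition and commutes with these permutations, so it preserves the range of $\iota$. Note that
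$$
\frac{n-k}n\binom nk=\binom{n-1}k=\frac{k+1}n\binom n{k+1}.
$$
Hence for $x\in\cS$ the function $A_x\iota\xi$ equals $\binom{n-1}k^{-1/2}(D\xi)_k$ on the $k$-subsets of $\cS\setminus\{x\}$ and vanishes elsewhere. Thus $\|A_x\iota\xi\|=\|D\xi\|$, which identifies the restriction of $T_\bx$.

For nonzero $x\notin\cS$ we have $(\iota\xi)(I\cup\{x\})=0$, so $\|A_x\iota\xi\|^2\ge\sum_k\|a_k\xi_k\|^2$. Such $x$ have total mass at least $\frac12$.
\end{proof}

We choose $D$ so that $\tau+D^*D$ has two prescribed nearby eigenvalues whose eigenvectors differ mainly on the last two levels.

\begin{theorem}\label{resonance}
Let $0\le t_-<t_+\le\frac1{256}$ with $\delta:=\sqrt{t_+}-\sqrt{t_-}\le\frac1{80n}$. There is a block with $\tau=t_-/2$, at most $5(2n)^n$ tasks, and the following property. If $0\le\alpha<1$ and $|\varphi(t)-\varphi(t_-)|\le M|\sqrt t-\sqrt{t_-}|^\alpha$ for $t\in[0,1]\setminus\{t_-\}$, then on $\Omega$,
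$$
|\varphi(t_+)-\varphi(t_-)|\le400\Bigl(\|\varphi(T_\bx)v\|_\rho+\sup_{0\le t\le1}\sqrt t\,|\varphi(t)|+Mn^{1-\alpha}\delta\Bigr).
$$
\end{theorem}
\begin{proof}
{\em Step 1: the matrix.} Define $s,\eta>0$ by $s\pm\eta=\sqrt{t_\pm-\tau}$. Then $s\le\frac1{16}$, and $\eta\le\delta$ because $t_\pm-\tau\ge t_\pm/2$. Put $\theta:=40n\delta\le\frac12$ and $w_k:=(n(k+1))^{-1/4}$. We have $w_k\le\frac14$ and $\sum_{k=0}^Lw_k^2\le2$. Define positive unit vectors $p,q\in\bR^{L+1}$ by
$$
\begin{aligned}
p_k&=w_k/2\quad(1\le k\le L-3),&\qquad p_0=p_{L-2}=p_{L-1}=p_L&=p_*,\\
q_k&=\theta w_k\quad(0\le k\le L-2),& q_{L-1}=q_L&=q_* .
\end{aligned}
$$
The normalization forces $p_*\ge\frac13$ and $\frac12\le q_*\le1$. In particular, $p_k\ge w_k/2$ and $q_k\ge\theta w_k$ for all $k$.

Let $\sigma_k:=\sum_{j\le k}(p_j^2-q_j^2)$, so that $\sigma_{-1}=\sigma_L=0$. Let $B$ be the upper bidiagonal matrix with
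$$
B_{kk}=\eta\,\frac{p_k^2-\sigma_k}{p_kq_k}=\eta\,\frac{q_k^2-\sigma_{k-1}}{p_kq_k},\qquad B_{k,k+1}=\frac{\eta\,\sigma_k}{p_kq_{k+1}},
$$
and define $\tilde B$ in the same way with $p$ and $q$ interchanged. Direct substitution gives
\begin{equation}\label{Bpq}
Bq=\tilde B^Tq=\eta p,\qquad B^Tp=\tilde Bp=\eta q .
\end{equation}
Both $\sigma_k$ and $p_k^2-\sigma_k$ are differences of two numbers in $[0,1]$. Hence
\begin{equation}\label{entries}
|B_{jk}|\le\frac\eta{p_jq_k},\qquad|\tilde B_{jk}|\le\frac\eta{q_jp_k}.
\end{equation}
Since $w_{k+1}\ge2^{-1/4}w_k$, each entry in row $k$ of either matrix has modulus at most $2^{5/4}\eta/(\theta w_k^2)\le\frac1{16}\sqrt{(k+1)/n}$.

Write elements of $(\bR^2)^{L+1}$ as pairs $(F,G)$ of vectors in $\bR^{L+1}$, and let ${\bf 1}_{L-1}$ be the coordinate vector of level $L-1$. Set
$$
D(F,G):=\Bigl(sF+BG,\ \ sG+\tilde BF,\ \ \tfrac1{16}(G_{L-1}-G_L){\bf 1}_{L-1}\Bigr).
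$$
Since $L/n\ge\frac19$, this matrix satisfies (\ref{ab}). We take the block given by Lemma \ref{transfer}.

{\em Step 2: two eigenvectors.} By (\ref{Bpq}),
$$
D(p,\pm q)=(s\pm\eta)(p,\pm q,0),\qquad D^*(p,\pm q,0)=(s\pm\eta)(p,\pm q).
$$
So $(p,\pm q)$ are eigenvectors of $W:=\tau+D^*D$ with eigenvalues $t_\pm$. Let $(F,G):=\varphi(W)e$, so that $\iota(F,G)=\varphi(T_\bx)v$. The inner products of $(F,G)$ with the two eigenvectors are $p_*\varphi(t_\pm)$. Let $q'$ be $q$ with its last two entries replaced by $0$, and put $z:=(0,q')$. Subtracting the inner products gives
\begin{equation}\label{jump}
\frac{p_*}2\bigl(\varphi(t_+)-\varphi(t_-)\bigr)=q_*(G_{L-1}+G_L)+\langle\varphi(W)e,z\rangle .
\end{equation}
Lemma \ref{transfer} and the third row of $a_{L-1}$ give $|G_{L-1}|\le16\sqrt2\,\|\varphi(T_\bx)v\|_\rho$. Also,
$$
|G_{L-1}-G_L|\le16\|D\varphi(W)e\|\le16\sup_t\sqrt t\,|\varphi(t)| .
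$$
Thus the first term on the right of (\ref{jump}) has modulus at most $46\|\varphi(T_\bx)v\|_\rho+16\sup_t\sqrt t\,|\varphi(t)|$.

{\em Step 3: the remainder.} The vector $B(q-q')$ involves four entries of $B$, and $\tilde B^T(q-q')$ involves three entries of $\tilde B$. By (\ref{entries}), each contributes at most $\eta/p_*\le3\eta$. With (\ref{Bpq}) we obtain
$$
\|Dz-s(z,0)\|=\|Bq'\|\le13\eta,\qquad\|D^*(z,0)-sz\|=\|\tilde B^Tq'\|\le10\eta .
$$
Apply the inequality $\bigl||t|-s\bigr|\le|t-s|$ to the symmetric matrix $\left(\begin{smallmatrix}0&D^*\\ D&0\end{smallmatrix}\right)$ and the vector $(z,(z,0))$. It yields $\|((D^*D)^{1/2}-s)z\|\le17\eta$. The map $t\mapsto\sqrt{\tau+t^2}$ is $1$-Lipschitz and sends $s-\eta$ to $\sqrt{t_-}$. Therefore
$$
\|(W^{1/2}-\sqrt{t_-})z\|\le18\delta .
$$
Moreover, $\|z\|\le\sqrt2\,\theta\le57n\delta$ and $z\perp e$. H\"older's inequality for the spectral measure of $z$ gives
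$$
|\langle\varphi(W)e,z\rangle|\le\|(\varphi(W)-\varphi(t_-))z\|\le M(57n\delta)^{1-\alpha}(18\delta)^\alpha\le57Mn^{1-\alpha}\delta .
$$
Insert these bounds in (\ref{jump}) and use $2/p_*\le6$.
\end{proof}

\section{Learning Rates of Multi-task Spectral Algorithms}

The estimates will be expressed through
$$
\beta(\lambda):=\lambda+(n^2\lambda)^{-\alpha},\qquad
\Phi(\lambda):=\frac{\beta(\lambda)}\lambda\Bigl(\lambda^{2r}+\frac{\lambda^{-\gamma}}n\Bigr).
$$
The second factor of $\Phi$ is the classical single-task bound. The first is the price of allowing arbitrarily many tasks. In the next three subsections the filter has type $(r,\alpha)$, condition (\ref{source}) holds, and $1/n\le\lambda\le1$.

\subsection{Error Decomposition}

Put $\zeta_i:=S_{x_i}^*(y_i-f_\rho(x_i))$. By (\ref{alg}),
\begin{equation}\label{decomp}
f_{\bz,\lambda}-f_\rho=-h_\lambda(T_\bx)f_\rho+g_\lambda(T_\bx)\frac1n\sum_{i=1}^n\zeta_i .
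\end{equation}
We call the two terms the {\bf approximation error} and the {\bf sampling error}. One estimate handles both.

\begin{prop}\label{main}
Let $\psi$ satisfy (\ref{holder}), let $\nu\ge\frac12$, and let $v$ be a square-integrable function of $(x_1,y_1)$. Then
$$
\tn{T^{1/2}\psi(T_\bx)u(T_\bx)^\nu v}\le C\sqrt{\beta(\lambda)}\;\tn{u(T_+)^{\nu-1/2}v}+\Lambda\,\tn{(u(T_\bx)^\nu-u(T_+)^\nu)v}.
$$
\end{prop}
\begin{proof}
Since $x_0$ is independent of the sample, we may replace $T^{1/2}$ by $S_{x_0}$ on the left. Put $w:=u(T_+)^\nu v$ and $M:=\tn{u(T_+)^{\nu-1/2}v}$. Then $\tn w\le M$ and $\tn{T_+^{1/2}w}\le\sqrt\lambda M$. Write
$$
\psi(T_\bx)u(T_\bx)^\nu v=\psi(T_+)w+\bigl(\psi(T_\bx)-\psi(T_+)\bigr)w+\psi(T_\bx)\bigl(u(T_\bx)^\nu-u(T_+)^\nu\bigr)v .
$$
By (\ref{exch}), applied for each $\omega$, the first term contributes at most $\Lambda\sqrt\lambda M$. By Theorem \ref{perturb} with $\vartheta=1/n$ and $b=\sqrt\lambda/n$, the second contributes at most $C(n^2\lambda)^{-\alpha/2}M$. For the third, use $|\psi|\le\Lambda$.
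\end{proof}

\subsection{Approximation Error}

\begin{theorem}\label{approx}
We have
$$
\bE\|h_\lambda(T_\bx)f_\rho\|_\rho^2\le CR^2\,\frac{\beta(\lambda)}\lambda\Bigl(\lambda^{2r}+\frac1n\Bigr).
$$
\end{theorem}
\begin{proof}
By (\ref{source}), $\|f_\rho\|_K\le R$ and $\|u(T)^{r-1/2}f_\rho\|_K\le R\lambda^{r-1/2}$. Using Lemma \ref{close} and (\ref{pow}), we pass from $T$ to $T_\bx$ and then to $T_+$:
$$
\tn{u(T_+)^{r-1/2}f_\rho}\le R\lambda^{r-1/2}+2R\sqrt{\frac r{n\lambda}} .
$$
Since $\beta(\lambda)\ge1/n$, (\ref{pow}) also gives
$$
\tn{(u(T_\bx)^r-u(T_+)^r)f_\rho}^2\le\frac{rR^2}{n^2\lambda}\le\frac{rR^2\beta(\lambda)}{n\lambda}.
$$
Apply Proposition \ref{main} with $\psi=\psi_1$, $\nu=r$ and $v=f_\rho$.
\end{proof}

\subsection{Sampling Error}

\begin{theorem}\label{sampling}
We have
$$
\bE\Bigl\|g_\lambda(T_\bx)\frac1n\sum_{i=1}^n\zeta_i\Bigr\|_\rho^2\le C\,\frac{\beta(\lambda)}\lambda\,\frac{\cN(\lambda)}n .
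$$
\end{theorem}
\begin{proof}
Given the inputs and $\omega$, the $\zeta_i$ are independent and centered. So the left side equals
$$
\frac1{n\lambda^2}\tn{T^{1/2}\psi_0(T_\bx)u(T_\bx)\zeta_1}^2 .
$$
We use Proposition \ref{main} with $\nu=1$, together with (\ref{res}) and $n^{-1}\lambda^{-1/2}\le\sqrt\lambda$. This bounds the last quantity by
$$
\frac{C\beta(\lambda)}{n\lambda^2}\tn{u(T_+)^{1/2}\zeta_1}^2=\frac{C\beta(\lambda)}{n\lambda}\,\bE\langle(T_++\lambda)^{-1}\zeta_1,\zeta_1\rangle_K .
$$
Let $T'$ be the empirical operator of the $n$ inputs $x_0,x_2,\dots,x_n$. It is independent of $\zeta_1$, and $(T_++\lambda)^{-1}\le(T'+\lambda)^{-1}$ because $T'\le T_+$. With $f:=(T+\lambda)^{-1}\zeta_1$ we have $\zeta_1=(T'+\lambda)f+(T-T')f$. Hence
$$
\langle(T'+\lambda)^{-1}\zeta_1,\zeta_1\rangle_K\le\langle(T'+\lambda)f,f\rangle_K+2\langle(T-T')f,f\rangle_K+\frac1\lambda\|(T-T')f\|_K^2 .
$$
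By (\ref{vector}), the conditional expectation of the right side given $\zeta_1$ is at most $(1+\frac1{n\lambda})\langle(T+\lambda)f,f\rangle_K$. Its full expectation is therefore at most $2\cN(\lambda)$.
\end{proof}

Combining (\ref{decomp}) with the last two theorems, we obtain
\begin{equation}\label{upper}
\bE\|f_{\bz,\lambda}-f_\rho\|_\rho^2\le C\Bigl(1+\frac1{\lambda(n^2\lambda)^\alpha}\Bigr)\Bigl(R^2\lambda^{2r}+\frac{R^2+\cN(\lambda)}n\Bigr),\qquad\frac1n\le\lambda\le1 .
\end{equation}
This requires only a second moment of $y$. On $\cP(r,\gamma)$ the right side is at most $C\Phi(\lambda)$.

\subsection{Lower Bounds}

We first show that no term of $\Phi$ can be improved.

\begin{theorem}\label{riesz}
Let $n\ge256$ and $\lambda>0$, and let $\mu$ be the point of $[1/n,1]$ nearest to $\lambda$. The Riesz filter of order $\alpha\in[0,1)$ with parameter $\lambda$ has risk at least $c\,\Phi(\mu)$ on some problem in $\cP(r,\gamma)$ with at most $n^{2n}$ tasks.
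\end{theorem}
\begin{proof}
If $\lambda>\frac1{256}$, take the scalar kernel $K\equiv\frac1{512}$, noiseless data and $\|v_\rho\|_K=1$. The risk is at least $512^{-2r}/4$, while $\Phi(\mu)\le C$. From now on let $\lambda\le\frac1{256}$, so that $\mu=\max\{\lambda,1/n\}$.

{\em Step 1: choice of a block.} We show that for each $\varphi\in\{h_\lambda,\lambda g_\lambda\}$ there is a block with $\lambda/8\le\tau\le\lambda$ and
\begin{equation}\label{blocklower}
\|\varphi(T_\bx)v\|_\rho^2\ge c\,\beta(\mu)\quad\mbox{on }\Omega .
\end{equation}
Let $\epsilon\in(0,\frac1{80}]$ be a small constant depending on $\alpha$. Put $\xi:=\epsilon/(n\sqrt\mu)$, $t_+:=\lambda$ and $t_-:=(1-\xi)^2\lambda$. Then $\delta=\xi\sqrt\lambda\le\epsilon/n$ and $a:=1-t_-/\lambda\in[\xi,2\xi]$. The jump $|\varphi(t_+)-\varphi(t_-)|$ equals $a^\alpha$ for $h_\lambda$ and $(a^\alpha-a)/(1-a)$ for $\lambda g_\lambda$. In both cases it is at least $\xi^\alpha/2$ when $\epsilon$ is small.

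We have $\sqrt t\,|\varphi(t)|\le\sqrt\lambda$. The function $s\mapsto\varphi(\lambda s^2)$ is given by a formula independent of $\lambda$ and is $\alpha$-H\"older on $[0,\infty)$. So Theorem \ref{resonance} applies with $M=C\lambda^{-\alpha/2}$, and $Mn^{1-\alpha}\delta\le C\epsilon^{1-\alpha}\xi^\alpha$. Fixing $\epsilon$ small enough, we get a block with
$$
\|\varphi(T_\bx)v\|_\rho\ge c(n^2\mu)^{-\alpha/2}-\sqrt\lambda .
$$
Consider also the block with $H=\bR$ and $A_x=0$ for $x\ge1$, taking $\tau=\lambda/2$ for $h_\lambda$ and $\tau=\lambda$ for $\lambda g_\lambda$. It satisfies $\|\varphi(T_\bx)v\|_\rho^2\ge\lambda/8$ on $\Omega$. The better of the two blocks gives the lower bound $c(\lambda+(n^2\mu)^{-\alpha})$. This implies (\ref{blocklower}), since $\mu\le\lambda+(n^2\mu)^{-\alpha}$. By (\ref{blockT}), both blocks have $T\ge\mu/16$.

{\em Step 2: approximation error.} Take the block for $h_\lambda$, noiseless data, and $f_\rho=(\mu/16)^{r-1/2}v$. This problem lies in $\cP(r,\gamma)$. By (\ref{decomp}), its risk is at least $c\beta(\mu)\mu^{2r-1}$.

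{\em Step 3: sampling error.} Take the block for $\lambda g_\lambda$, and keep the notation $T_\bx$ for its empirical operator. Put $\kappa^2:=\lambda/(16\mu)$ and $\tau':=\tau-\kappa^2/n\ge\tau/2$. On $H^N$ define the evaluations
$$
S_xf:=\Bigl(\bigl(\sqrt{\tau'}f_l,\,A_xf_l\bigr)_{l=1}^N,\ \kappa f_x\Bigr),\qquad f=(f_1,\dots,f_N),\quad f_0:=0 .
$$
Then $\|S_x\|\le1$, and there are at most $n^{2n}$ tasks. The new squared norm $\|f\|_\rho^2$ is at least half the sum of the squared block norms $\|f_l\|_\rho^2$. In particular, the new covariance operator is at least $\mu/32$.

Let $y=0$ if $x=0$. Otherwise let $y=(0,\pm\sigma v)$, with an independent fair sign and $\sigma^2:=\mu^{1-\gamma}/2$. Then $f_\rho=0$, and for all $t>0$,
$$
\cN(t)\le\frac{\kappa^2\sigma^2}{\mu/32+t}\le\frac{\mu^{1-\gamma}}{\mu+t}\le t^{-\gamma}.
$$
So the problem lies in $\cP(r,\gamma)$. The new empirical operator is block diagonal. On $\Omega$ each input occurs once, so on the copy $l=x_i$ it equals $T_\bx$, by the choice of $\tau'$. The corresponding component of $f_{\bz,\lambda}$ is $\pm(\kappa\sigma/n)g_\lambda(T_\bx)v$. By (\ref{blocklower}), on $\Omega$,
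$$
\|f_{\bz,\lambda}\|_\rho^2\ge\frac n2\Bigl(\frac{\kappa\sigma}{n\lambda}\Bigr)^2c\,\beta(\mu)\ge c'\,\frac{\beta(\mu)}\mu\,\frac{\mu^{-\gamma}}n .
$$
One of the problems in Steps 2 and 3 therefore has risk at least $c\,\Phi(\mu)$.
\end{proof}

These problems depend on $\lambda$. The next one defeats all thresholds of the cut-off at once.

\begin{theorem}\label{oracle}
Let $\frac12\le r<\frac34$. For all large $n$ there is a noiseless problem with at most $n^{2n}$ tasks, lying in $\cP(r,\gamma)$ for every $\gamma$, on which the cut-off satisfies
$$
\inf_{\lambda>0}\|f_{\bz,\lambda}-f_\rho\|_\rho^2\ge c\,n^{-4r/3}
$$
with probability at least $\frac12$.
\end{theorem}
\begin{proof}
Put $\delta:=1/(1600n)$, $t_j:=(j\delta)^2$ and $J:=\lceil n^{-1/3}/\delta\rceil$. Let $n$ be so large that $\sqrt{t_J}\le1/1600$. For $1\le j\le J$, take the block of Theorem \ref{resonance} for the pair $(t_{j-1},t_j)$, and call its unit vector $v_j$. By (\ref{blockT}), $T\ge t_j/8$ on this block. Add a block with $H=\bR$, unit vector $v_0$, $\tau=t_J$, and $A_x=0$ for $x\ge1$.

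Form the orthogonal sum of all the blocks, with the orthogonal sum of their output spaces, and let
$$
f_\rho:=a\sum_{j=1}^Jv_j+\frac12t_J^{r-1/2}v_0 .
$$
Since $4r-2<1$,
$$
\|T^{1/2-r}f_\rho\|_K^2\le\frac14+Ca^2\sum_{j=1}^J(j\delta)^{2-4r}\le\frac14+Ca^2\,\frac{(J\delta)^{3-4r}}\delta\le\frac14+Ca^2n^{4r/3}.
$$
Thus (\ref{source}) holds with $R=1$ for $a^2=cn^{-4r/3}$. With $y=f_\rho(x)$ we have $\|y\|\le1$ and $\cN=0$.

Suppose that $\Omega$ occurs. If $\lambda>t_J$, the cut-off discards $v_0$, and the squared error is at least $t_J^{2r}/4\ge n^{-4r/3}/4$. Otherwise $\lambda\in(t_{j-1},t_j]$ for some $j$. Theorem \ref{resonance} with $\varphi=h_\lambda$, $\alpha=0$ and $M=1$ then gives
$$
1\le400\Bigl(\|h_\lambda(T_\bx)v_j\|_\rho+\frac1{1600}+\frac1{1600}\Bigr).
$$
Hence the squared error is at least $(a/800)^2$.
\end{proof}

Finally, the classical minimax lower bound \cite{BM,CDV} holds in our class. We include the short verification.

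\begin{lemma}\label{minimax}
Every algorithm has worst-case risk at least $c\,n^{-2r/(2r+\gamma)}$.
\end{lemma}
\begin{proof}
Let $\lambda=n^{-1/(2r+\gamma)}$, $M=\lfloor\lambda^{-\gamma}\rfloor$ and $a=(4n\lambda)^{-1/2}\le\frac12$. Give each of the inputs $1,\dots,M$ mass $\lambda$, and let $K$ be the scalar Kronecker kernel on them. Put the remaining mass on a point where the kernel and the output vanish. At $j$, let $y\in\{-1,1\}$ have mean $a\epsilon_j$, where $\epsilon_j=\pm1$. Then $T=\lambda$, $\|v_\rho\|_K^2=Ma^2\lambda^{1-2r}\le1$ and $\cN(t)\le M\lambda/(\lambda+t)\le t^{-\gamma}$.

The laws of the sample for two sign vectors differing in one place have Kullback--Leibler divergence at most $4n\lambda a^2=1$. Under this condition, Assouad's lemma \cite[Theorem 2.12]{Tsybakov} states that every estimator of the signs makes at least $cM$ errors in expectation for some sign vector. Each wrong sign of $f_\bz(j)$ costs at least $\lambda a^2$, and $M\lambda a^2\asymp\lambda^{2r}$.
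\end{proof}

\subsection{Final Learning Rates}

\begin{theorem}\label{final}
Let $r\ge\frac12$, $0<\gamma\le1$ and
$$
\alpha_*:=\frac1{4r+2\gamma-1}.
$$
Consider worst-case risks, as $n\to\infty$, over all problems with any number of tasks such that
\begin{itemize}
\item $\|K(x,x)\|\le1$ for all $x$, and $\|y\|\le1$ almost surely,
\item $f_\rho=T^{r-1/2}v_\rho$ with $\|v_\rho\|_K\le1$,
\item $\cN(\lambda)\le\lambda^{-\gamma}$ for all $\lambda>0$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item The minimax risk is of order $n^{-2r/(2r+\gamma)}$. Every filter of type $(r,\alpha)$ with $\alpha\ge\alpha_*$ attains it with $\lambda\asymp n^{-1/(2r+\gamma)}$. This includes gradient descent and iterated Tikhonov regularization of order at least $r$.

\item Let $0\le\alpha<\alpha_*$. With a suitable $\lambda=\lambda(n)$, every filter of type $(r,\alpha)$ has worst-case risk $O(n^{-d})$, where
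$$
d=\max\Bigl\{2\alpha+\frac{2r-1-\alpha}{2r+\gamma},\ \frac{4r\alpha}{1+\alpha}\Bigr\}<\frac{2r}{2r+\gamma}.
$$
For the Riesz filter of order $\alpha$, no choice of $\lambda(n)$ improves this order. In particular, the cut-off with the best preset threshold has worst-case risk of exact order $n^{-(2r-1)/(2r+\gamma)}$.

\item If the threshold of the cut-off may be random and may depend on the kernel and the data, the best worst-case risk is of exact order
$$
n^{-2r/\max\{2r+\gamma,\,3/2\}} .
$$
The randomized cut-off attains it.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\lambda_1:=n^{-1/(2r+\gamma)}$ and $\lambda_2:=n^{-2\alpha/(1+\alpha)}$. Both lie in $[1/n,1]$, and
$$
\Phi(\lambda)=\lambda^{2r}\Bigl(1+(\lambda_2/\lambda)^{1+\alpha}\Bigr)\Bigl(1+(\lambda_1/\lambda)^{2r+\gamma}\Bigr).
$$
We have $\lambda_2\le\lambda_1$ exactly when $\alpha\ge\alpha_*$, and then $\Phi(\lambda_1)\asymp\lambda_1^{2r}$. The first statement follows from (\ref{upper}), Lemma \ref{minimax} and $\alpha_*<1$.

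If $\alpha<\alpha_*$, then $\lambda_2/\lambda_1$ is a positive power of $n$. Up to constants, $\Phi$ is a decreasing power of $\lambda$ below $\lambda_1$, equals $n^{-2\alpha}\lambda^{2r-1-\alpha}$ on $[\lambda_1,\lambda_2]$, and equals $\lambda^{2r}$ above $\lambda_2$. Hence
$$
\min_{1/n\le\lambda\le1}\Phi(\lambda)\asymp\min\bigl\{\lambda_1^{2r}(\lambda_2/\lambda_1)^{1+\alpha},\ \lambda_2^{2r}\bigr\}=n^{-d},
$$
which exceeds $\lambda_1^{2r}$ by a power of $n$. The second statement follows from (\ref{upper}) and Theorem \ref{riesz}.

The randomized cut-off has $\alpha=\frac12$ and $\lambda_2=n^{-2/3}$. The choice $\lambda=\max\{\lambda_1,\lambda_2\}$ gives $\Phi(\lambda)\le4\lambda^{2r}$, which is the upper bound in the third statement. The lower bound is Lemma \ref{minimax} if $2r+\gamma\ge\frac32$. Otherwise $r<\frac34$, and it is Theorem \ref{oracle}.
\end{proof}

For H\"older continuous filters of order at least $\alpha_*$, the theorem extends the rates of \cite{CDV,MSMGL} for $r\ge\frac12$, in expectation, to all bounded kernels. It also shows that those rates cannot be extended to all classical filters. On the problem of Theorem \ref{oracle}, gradient descent has risk $O(n^{-1+\epsilon})$ for every $\epsilon>0$. It therefore beats every threshold of the cut-off by a power of $n$.

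For $\gamma=1$, the exponent $(2r-1)/(2r+1)$ in the second statement is the one obtained for the squared error of regularization networks in \cite{GZ}, where $\|\cdot\|_\rho$ is bounded by $\|\cdot\|_K$. That step is wasteful for regularization networks, but it is sharp for the cut-off with many tasks. At $r=\frac12$, the worst-case risk of the cut-off with a preset threshold does not even tend to zero.

We close with the scope of the results. The threshold $\alpha_*$ is sharp for the class of filters of a given type, and we do not claim that each individual rougher filter fails. The counterexamples depend on $n$ and use up to $n^{2n}$ tasks. They all embed in the single output space $\ell^2$, but we have not determined the least number of tasks at which the loss appears. Exponential confidence bounds and the case $r<\frac12$ are not treated here.

\end{document}
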